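# Student's t inference for sparse sketches: a sharp threshold at every sketch size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian sketch, the usual $t$ statistic computed from the sketched data is an exact pivot for the full data regression estimate. For sparse sketches, the available justifications hold the number of covariates $p$ fixed. We treat arbitrary $p$ and every sketch size $k>p$, including $k=p+1$. Suppose the sketch has $\zeta$ nonzeros per column, the largest leverage is $h$, and no single observation dominates. Then the $t_{k-p}$ law holds when $p\sqrt{k-p}\,h^2/(k\zeta^2)\le k^{-\epsilon}$, and coverage can tend to zero when this quantity diverges. The positive result also covers the chi-squared pivot for the error and the partial sketch test. On balanced data with $n$ observations, the Clarkson–Woodruff sketch gives valid intervals for all $p<k\le n^{1-\epsilon}$ if $p\le n^{4/5-\epsilon}$, and the exponent $4/5$ is best possible.

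## 1 Introduction

A sketch replaces a large data set by a few random linear combinations of its rows. Let $X$ be an $n\times p$ matrix of full column rank and $y$ a response vector, with least squares estimate $\boldsymbol\beta_F$ and residual sum of squares $SSR_F>0$. A random $k\times n$ matrix $S$ gives the sketched data $X_s=SX$ and $y_s=Sy$, and from these the complete sketch quantities $\boldsymbol\beta_s$ and $SSR_s$. The data are fixed and only $S$ is random.

Put $\nu=k-p\ge1$, and for a vector $\mathbf m\ne0$ define

$$
T=\frac{\mathbf m^\top(\boldsymbol\beta_s-\boldsymbol\beta_F)}{\{\nu^{-1}SSR_s\,\mathbf m^\top(X_s^\top X_s)^{-1}\mathbf m\}^{1/2}},\qquad W=\frac{k\,SSR_s}{SSR_F}.
$$

Building on Ahfock et al. (2021), Browne and Andrews (2023) showed that $T\sim t_\nu$ and $W\sim\chi^2_\nu$ for a Gaussian sketch. This gives intervals that need no full data fit. They carried the result over to fast sketches by letting $n\to\infty$ with $k$ and $p$ fixed, and found good agreement in simulations with a small value of $k-p$.

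We study the block construction of Kane and Nelson (2014), also called SparseStack. The $k$ rows are split into $\zeta$ blocks of equal size. Each column of $S$ has one entry $\pm\zeta^{-1/2}$ in each block, and all positions and signs are independent and uniform. The case $\zeta=1$ is the sketch of Clarkson and Woodruff (2017), and $\zeta=k$ gives dense random signs. The cost of sketching is proportional to $\zeta$.

Sketching matters most when $p$ is large. For sparse sketches, Lee and Ng (2022) and Wang et al. (2024) let $k$ grow but keep $p$ fixed. Zhang et al. (2023) treat dense sketches. Subspace embedding theorems allow $k\asymp p$ with logarithmic or polylogarithmic sparsity (Chenakkod et al., 2024; Heidary, 2026), but they bound the error without giving its distribution. Bias bounds for sketches with independent rows appear in Dereziński et al. (2021) and Garg et al. (2024). Epperly and Webber (2026) give numerical evidence that Gaussian formulas describe other sketches. Universality for square matrices with independent entries is due to Tao and Vu (2010) and, in the sparse case, Che and Lopatto (2019). The matrix $SX$ in general has neither independent rows nor independent columns. To our knowledge, no limit law for $T$ was known for the Clarkson–Woodruff sketch with $p$ comparable to $k$.

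Section 2 gives a finite sample bound for all $1\le p<k$ and a matching failure result. Section 3 treats partial sketching, and Section 4 discusses the choice of $k$ and $\zeta$. Proofs are in the appendices.

## 2 Inference for Complete Sketching

### 2.1 Distribution of the pivotal quantities under repeated sketching

Let $h$ be the largest diagonal entry of $X(X^\top X)^{-1}X^\top$, and let $r=(y-X\boldsymbol\beta_F)/\sqrt{SSR_F}$. Define $\Delta=\Delta_1+\Delta_2$, where

$$
\Delta_1=\frac{p\sqrt{k-p}}{k}\Big(\frac h\zeta\Big)^2,\qquad \Delta_2=\frac{h+(k-p)\|r\|_\infty^2}{\zeta}.
$$

**Theorem 1.** *For every $\epsilon>0$ there are $C,c_0>0$, depending only on $\epsilon$, such that for all data sets, all $k>p$, all $\zeta$ dividing $k$ and all $\mathbf m\neq0$,*

$$
\sup_t|P(T\le t)-P(t_\nu\le t)|+\sup_t|P(W\le t)-P(\chi^2_\nu\le t)|\le C(k^\epsilon\Delta)^{c_0}.
$$

*The same bound holds for the probability that $[X_s,y_s]$ is rank deficient. On that event the statistics may be defined arbitrarily.*

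*Remark.* The term $\Delta_2$ limits the influence of one nonzero entry of $S$. Some such condition is needed at every sparsity: if $X=(1,1)^\top$ and $y=(1,-1)^\top$, then $X_s^\top y_s=0$ for every realization of $S$.

*Remark.* The joint pivot of Browne and Andrews equals $\{(k|Sr|^2-W)/p\}/(W/\nu)$, where $|Sr|^2$ has mean one and variance at most $2/k$. Its $F_{p,\nu}$ approximation therefore follows from Theorem 1 when $k^\epsilon\Delta\to0$ and $\nu/k\to0$.

### 2.2 Failure of the interval beyond the threshold

The term $\Delta_1$ cannot be improved, even for very regular data.

**Theorem 2.** *Let $p$ be odd, let $n_0$ be a positive integer and put $n=3n_0(p+1)/2$. There is a data set of this size with*

$$
h=\frac{3p}{2n},\qquad \|r\|_\infty^2=\frac3{2n},
$$

*and the following property. Fix $\epsilon>0$. Along any sequence with $n_0\zeta\ge k^\epsilon$ and $\Delta_1\to\infty$, the statistic for the first coefficient satisfies $|T|\to\infty$ in probability. The coverage of the $t$ interval then tends to zero at every fixed level.*

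The mechanism is as follows. The rows of a sparse sketch receive unequal amounts of leverage, so the observations hashed to them receive unequal effective weights. This shifts $\boldsymbol\beta_s$ by order $\Delta_1$ standard errors.

### 2.3 Outline of the argument

The proof of Theorem 1 establishes an approximate Stein–Haff identity (Haff, 1979) and deduces the Stein equations of the two reference laws. The use of infinitesimal rotations is familiar from Stein's method (Meckes, 2008). The self-improving moment bounds and the induction over scales follow the approach to local laws in He et al. (2018).

Two further ingredients give the sharp threshold. Lemma 1 shows that Gaussian integration by parts holds for rotation equivariant fields with a leading error that is quadratic in $h/\zeta$. Lemma 3 applies it to a field that compares two ridge penalties. The error of that comparison depends on the ratio of the penalties and not on their size, so the induction can continue down to $k-p=1$.

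## 3 Inference for Partial Sketching

Let $\boldsymbol\beta_p=(X_s^\top X_s)^{-1}X^\top y$ and $SSM_p=y^\top X\boldsymbol\beta_p$. To test $\mathbf m^\top\boldsymbol\beta_F=0$, Browne and Andrews use

$$
T_p=\frac{\sqrt{\nu+1}\;\mathbf m^\top\boldsymbol\beta_p}{\{SSM_p\,\mathbf m^\top(X_s^\top X_s)^{-1}\mathbf m-(\mathbf m^\top\boldsymbol\beta_p)^2\}^{1/2}}.
$$

We omit their debiasing constant, which cancels from the ratio.

**Theorem 3.** *Suppose $p\ge2$, $\boldsymbol\beta_F\ne0$ and $\mathbf m^\top\boldsymbol\beta_F=0$. Let $\Delta'$ be $\Delta$ with $p-1$ in place of $p$ and $X\boldsymbol\beta_F/|X\boldsymbol\beta_F|$ in place of $r$. With the constants of Theorem 1,*

$$
\sup_t|P(T_p\le t)-P(t_{\nu+1}\le t)|\le C(k^\epsilon\Delta')^{c_0}.
$$

## 4 The Clarkson–Woodruff sketch and the choice of sparsity

Call the data balanced if $h=O(p/n)$ and $\|r\|_\infty^2=O(1/n)$. For such data, take $\zeta=1$ and $k\le n^{1-\epsilon}$. The $t$ interval has asymptotically correct coverage if

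$$
p^3\sqrt{k-p}\le k\,n^{2-\epsilon},
$$

and its coverage can tend to zero if $p^3\sqrt{k-p}/(kn^2)\to\infty$. This ratio is largest at $k=2p$, which gives the threshold $p\approx n^{4/5}$. When $k-p$ is bounded, the interval is valid for all $p\le n^{1-\epsilon}$. Small values of $k-p$ are therefore favourable for calibration, and adding rows to a sketch can turn a valid interval into an invalid one.

Now let $X$ be arbitrary, let $k\to\infty$, and assume only $\nu\|r\|_\infty^2\le1$. Then

$$
\zeta\ge k^\epsilon(k-p)^{1/4}
$$

is sufficient. If $k^\epsilon\le k-p\le p$, then $\zeta=o\{(k-p)^{1/4}\}$ is not sufficient, by Theorem 2 with $n_0=\lceil\nu^{1/8}/\zeta\rceil$. At $k\approx2p$, valid $t$ inference on all designs thus needs polynomial sparsity, although polylogarithmic sparsity gives a subspace embedding. If $k-p$ is bounded, $\zeta\ge k^\epsilon$ suffices with no condition on the data.

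## 5 Conclusion

For observations of limited influence, one quantity, $\Delta_1$, decides whether the Gaussian $t$ pivot can be relied on under sparse sketching, up to a factor $k^\epsilon$. We have not optimized the exponent $c_0$ or the term $\Delta_2$. The Hadamard sketch, and the joint $F$ pivot when $k-p\asymp k$, are not covered.

## Appendix A: Complete Sketching Proofs

### A.1 Reduction and conventions

Put $d=p+1$ and $\psi=\nu^{-1/2}$. Let $U$ be an $n\times d$ matrix whose columns are an orthonormal basis for the span of $[X,y]$, and let $u_i$ be its rows. Set $z=U^\top r$. Let $c\perp z$ be the unit vector for which $Uc$ is a positive multiple of $X(X^\top X)^{-1}\mathbf m$. Write $M=SU$, and write $H_{xv}=x^\top Hv$ for any matrix $H$. If $H=(M^\top M)^{-1}$ exists, block inversion gives

$$
W=\frac k{H_{zz}},\qquad T=-\frac{\sqrt\nu\,\varrho(H)}{\sqrt{1-\varrho(H)^2}},\qquad \varrho(H)=\frac{H_{cz}}{\sqrt{H_{cc}H_{zz}}}.\tag{1}
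$$

An *atom* is a pair $\alpha=(i,\ell)$ of an observation with $u_i\ne0$ and a block. Put $u_\alpha=u_i/\sqrt\zeta$. Then $M=\sum_\alpha s_\alpha u_\alpha^\top$, where the $s_\alpha$ are independent and uniform on the signed coordinate vectors of their blocks. Within each block, $\sum u_\alpha u_\alpha^\top=I/\zeta$.

We work with a large parameter $N$ under the following standing assumption.

**Assumption 1.** *We have $k\le N^{1/\epsilon}$. There are weights $\mu_\alpha$, depending only on $i$, with $|u_\alpha|^2\le\mu_\alpha\le2/N$ and $\sum\mu_\alpha\le2k$.*

We use two systems of weights, $w_\alpha=\mu_\alpha$ and $w_\alpha=|u_\alpha|^2$. The first is meant unless we say otherwise. Put $w_+=\sum w_\alpha$ and

$$
\delta(w)=w_{\max}(\zeta+w_+w_{\max})/k\le C/N.
$$

Let $\delta$ denote this quantity for the second system.

**Assumption 2.** *We have $|u_\alpha^\top z|\le\psi\sqrt{\mu_\alpha}$ and $\delta\le CN^{-1/2}\psi$.*

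In Theorem 1 we may suppose that $k^\epsilon\Delta\le1$ and that $\Delta$ is small. Both assumptions then hold with

$$
N=1/\Delta,\qquad \mu_\alpha=|u_\alpha|^2+\nu(u_\alpha^\top z)^2.
$$

Indeed, $u_i^\top z=r_i$ and $|u_i|^2\le\min(1,h+r_i^2)$. With $\bar h=\max|u_\alpha|^2$, this gives $\sqrt\nu\,d\bar h^2/k\le C\Delta$ and $\sqrt\nu\,\zeta\bar h/k\le\min(k^{-1/2},k^{1/2}\Delta)\le\Delta^{1/2}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $Z\prec Z'$ if, for every $\tau>0$, $|Z|\le N^\tau Z'$ w.o.p. These statements are uniform in the data, the indices and deterministic vectors $x,v$ of norm at most one. Union bounds over rows are allowed. We never take one over atoms.

Given the positions, each coordinate of $Mx$ is a Rademacher sum of variance at most one. Hence $|Mx|^2\prec k$, and its moments are bounded by powers of $k$. The normalized quantities below consequently have moments bounded by powers of $N$. Exceptional events then contribute $O(N^{-D})$ to expectations, and we suppress such terms.

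### A.2 Integration by parts

Let $\partial_{a\alpha}$ be the derivative in the direction $e_au_\alpha^\top$. A *frame* is a tuple $(\alpha,\beta,a,b)$ of two atoms and two rows. Its rows are $a$, $b$ and the rows occupied by $s_\alpha$ and $s_\beta$. Its *neighbourhood* consists of the matrices $M+tu_\alpha^\top+t'u_\beta^\top$ with $t,t'$ supported on these rows and $\|t\|_1,\|t'\|_1\le2$.

The symbol $\partial_\alpha$ stands for $\partial_{a'\alpha}$ with $a'$ any row of the frame. Suprema run over these choices and over the neighbourhood. If no $\beta$ is mentioned, take $\beta=\alpha$. For $a\neq b$, the derivative along the rotation $(e_be_a^\top-e_ae_b^\top)M$ is

$$
\mathcal L_{ab}=\sum_\beta(s_{\beta a}\partial_{b\beta}-s_{\beta b}\partial_{a\beta}).
$$

**Lemma 1.** *(a) For a smooth function $Q$,*

$$
|E\mathcal L_{ab}Q|\le CN^{-1}\max_\alpha\mu_\alpha^{-2}E\sup|\partial_\alpha^4Q|.
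$$

*(b) Let $F:\mathbb R^{k\times d}\to\mathbb R^{k\times d}$ be smooth, with $F(OM)=OF(M)$ for all orthogonal $O$. Then*

$$
\Big|E\Big[\langle M,F\rangle-\frac{\operatorname{div}F}k\Big]\Big|\le\frac{C\zeta}k\sum_\alpha\operatorname*{ave}_{a,b}\Big\{E\sup|\partial_\alpha^3(Fu_\alpha)_b|+\sum_\beta E\sup|\partial_\alpha^3\partial_\beta^4(Fu_\alpha)_b|\Big\},
$$

*where $a,b,\beta$ range over the block of $\alpha$.*

*Proof.* Let $a$ lie in the block of $\alpha$. Taylor expansion at $s_\alpha=0$ and the symmetry of $s_\alpha$ give

$$
E[s_{\alpha a}Q]=\frac\zeta k\big\{E\partial_{a\alpha}Q+O(E\sup|\partial_\alpha^3Q|)\big\}.\tag{2}
$$

Apply (2) to both sums in $\mathcal L_{ab}Q$. The main terms cancel, because every block carries the same vectors $u_\alpha$. Within a block, $(\zeta/k)\sum\mu_\alpha^2\le4/N$. This proves (a).

For (b), fix $\alpha$, put $\Psi=Fu_\alpha$, and take distinct rows $a,b$ in its block $I$. Let $E_t$ denote expectation with $s_\alpha$ set to $te_a$, and define

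$$
f(t)=E_t\Psi_a,\qquad g(t)=E_t\partial_{b\alpha}\Psi_b,\qquad \mathcal E(t)=f(t)-tg(t).
$$

The law of the other atoms is invariant under signed permutations of $I$. Hence $f$ and $g$ do not depend on $a,b$, the function $f$ is odd, $g$ is even and $f'(0)=g(0)$. The same invariance gives

$$
E\Big[s_\alpha^\top\Psi-\frac\zeta k\sum_{a'\in I}\partial_{a'\alpha}\Psi_{a'}\Big]=\Big(1-\frac\zeta k\Big)\mathcal E(1)+\frac\zeta k\{f(1)-f'(1)\}.\tag{3}
$$

If $\zeta=k$, only the last term is present. Since $f$ is odd, $|f(1)-f'(1)|\le\sup_{[0,1]}|f'''|$. Since $\mathcal E$ is odd and $\mathcal E'(0)=0$, also $|\mathcal E(1)|\le\sup_{[0,1]}|\mathcal E'''|$.

Equivariance implies $\mathcal L_{ab}\Psi_b=\Psi_a$. Separating the term $\beta=\alpha$ and differentiating three times gives

$$
\mathcal E'''(t)=\sum_{\beta\ne\alpha}E_t\big[(s_{\beta a}\partial_{b\beta}-s_{\beta b}\partial_{a\beta})\,\partial_{a\alpha}^3\Psi_b\big].
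$$

Apply (2) to each summand. Its two main terms cancel, leaving the stated seventh derivatives. Finally, average over $a,b$ and sum (3) over $\alpha$. The left sides add up to $E[\langle M,F\rangle-k^{-1}\operatorname{div}F]$. ∎

### A.3 Ridge matrices and an identity at two scales

All ridge penalties $\lambda$ are at least $N^{-A_0}$ for a fixed $A_0$. Put $A=M^\top M$ and

$$
G=(A+\lambda)^{-1},\qquad B=MG,\qquad \tilde G=B^\top B=G-\lambda G^2,\qquad \Pi=I-MGM^\top,
$$

$$
\pi=\frac{\operatorname{tr}\Pi}k=\frac{\nu-1+\lambda\operatorname{tr}G}k,\qquad \theta=\frac\nu k+\sqrt\lambda+\lambda,\qquad Y=(\pi+\lambda)G-I.
$$

Then

$$
\mathcal G=\begin{pmatrix}\theta I&M\\M^\top&-(\lambda/\theta)I\end{pmatrix}^{-1}=\begin{pmatrix}\Pi/\theta&B\\B^\top&-\theta G\end{pmatrix}.
$$

The *entries* $\mathcal G_{\omega\omega'}$ are indexed by rows and by vectors of norm at most one. They are $\Pi_{ab}/\theta$, $(Bx)_a$ and $-\theta G_{xv}$.

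Given weights $w$ and a frame, put $\hat u_\alpha=u_\alpha/\sqrt{w_\alpha}$. Let $\Theta_\omega$ be the maximum of $|\mathcal G_{\omega\omega'}|$ as $\omega'$ ranges over the rows of the frame and $\hat u_\alpha,\hat u_\beta$. A *normalized derivative* is a composition of one to seven of the operators $\partial_\alpha/\sqrt{w_\alpha}$ and $\partial_\beta/\sqrt{w_\beta}$, evaluated anywhere in the neighbourhood. Let $\langle\cdot\rangle_w$ average over frames by choosing a uniform block, then uniform rows $a,b$ in it and atoms $\alpha,\beta$ in it with probabilities proportional to $w$.

**Lemma 2.** *Suppose the entries are $\prec L$, where $1\le L\le N^{1/4}$. For either system of weights:*

*(a) w.o.p. $\Theta_\omega$ at most doubles on the neighbourhood, and normalized derivatives of $\mathcal G_{\omega\omega'}$ are $\prec L^6\Theta_\omega\Theta_{\omega'}$;*

*(b) normalized derivatives of $\pi/\theta$ are $\prec L^7/(k\theta)$;*

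*(c) $w_+\langle\Theta_x^2\rangle_w\prec\Omega_x$, where $\Omega_x=|Bx|^2+\theta^2|Gx|^2\prec L\theta/\lambda$.*

*Proof.* Moving within the neighbourhood adds to $\mathcal G^{-1}$ a combination of matrices $e_a\hat u^\top+\hat ue_a^\top$ with total absolute coefficient $O(N^{-1/2})$. By the resolvent identity, the new value $\Theta_\omega^*$ satisfies $\Theta_\omega^*\le\Theta_\omega+\Theta_\omega^*/2$ w.o.p. A derivative of order $j$ is a bounded sum of products of $j+1$ entries whose inner indices belong to the frame. This proves (a).

For (b), apply (a) to $k^{-1}\sum_a\mathcal G_{aa}$ and use $\Pi^2\preceq\Pi$ and $\tilde G\preceq G$.

In (c), the rows $a,b$ contribute at most $4|Bx|^2$, and the two vectors contribute $2\theta^2|Gx|^2$. The occupied rows contribute at most $2|Bx|^2\max_a\sum_\alpha w_\alpha|s_{\alpha a}|$. This maximum is $\prec1$ by Bernstein's inequality. The last bound follows from $\lambda G^2\preceq G$ and $\lambda\le\theta^2$. ∎

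Now take a second penalty $\kappa>\lambda$ and mark its quantities with primes. Given $x,v$, let $\mathcal D$ be the derivative along the field

$$
F_0=\kappa\,Bv\,(G'x)^\top-\lambda\,B'v\,(Gx)^\top.
$$

With $P=AGG'$, so that $0\preceq P\preceq G'\preceq G$, differentiation gives

$$
\mathcal DG=-(R+R^\top),\qquad R=(G-P)xv^\top\tilde G-(G-\tilde G)xv^\top P.\tag{4}
$$

If the entries are $\prec L$, then $k\mathcal D\pi=-2\lambda\operatorname{tr}R\prec L/\theta$, and hence

$$
k^{-1}\mathcal DY_{xv}\prec L^3/(k\theta).\tag{5}
$$

When two penalties are present, $\Theta_x$ denotes the larger of its two values.

**Lemma 3.** *Suppose the entries at both penalties are $\prec L$, where $1\le L\le N^{1/4}$. Let $\phi$ be a smooth function of $A$. Suppose that, for every frame and every normalized derivative $\partial\phi$,*

$$
\sup|\phi|\prec\Phi_0,\qquad \Theta_v|\partial\phi|\prec(\Theta_x+\Theta_v)\Phi_1,
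$$

*where the random variables $\Phi_0,\Phi_1$ do not depend on the frame. Then, for an absolute constant $C$,*

$$
E\Big[(Y-Y')_{xv}\phi+\frac{(\tilde G'-\tilde G)_{xv}\phi+\mathcal D\phi}k\Big]\prec L^CE\big[\Gamma(\delta\Phi_0+N^{-1}\Phi_1)\big],\tag{6}
$$

*where $\Gamma=(\kappa/\theta')(\Omega_x+\Omega_v+\Omega_x'+\Omega_v')\prec L\kappa/\lambda$.*

*Proof.* In the direction $e_au^\top$, the derivatives of $G$ and $B$ are

$$
-Gu\,e_a^\top B-B^\top e_a\,u^\top G\qquad\text{and}\qquad \Pi e_a\,u^\top G-Bu\,e_a^\top B.
$$

For $F_1=Bv(G'x)^\top$ they give

$$
k\langle M,F_1\rangle-\operatorname{div}F_1=\{(k+\operatorname{tr}G')P-k\pi GG'+P(G+G')\}_{xv}.
$$

Multiply by $\kappa$, and subtract $\lambda$ times the same identity with the penalties exchanged. Since $G-G'=(\kappa-\lambda)GG'$, the result is

$$
k\langle M,F_0\rangle-\operatorname{div}F_0=k(Y'-Y)_{xv}+(\tilde G-\tilde G')_{xv}.
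$$

Up to sign, the left side of (6) is therefore the expectation in Lemma 1(b) for $F=F_0\phi$.

We have $\lambda/\theta\le\kappa/\theta'$. By Lemma 2, for either system of weights, $(F_0\hat u_\alpha)_b$ and its normalized derivatives are $\prec L^C(\kappa/\theta')\Theta_x\Theta_v$. A term bounded by $Q$ after normalization contributes at most $C\delta(w)\,w_+E\langle Q\rangle_w$ to the right side of Lemma 1(b).

Expand the derivatives of $F_0\phi$ by Leibniz's rule. Use the weights $|u_\alpha|^2$ for the terms in which $\phi$ is not differentiated, and the weights $\mu_\alpha$ for all the others. Lemma 2(c) then gives (6). ∎

### A.4 Bounds on the entries

We use the following moment argument repeatedly. Suppose that $Z$, $Z'$ and their normalized derivatives are $\prec\Theta$, where $\Theta$ is deterministic. Put $\bar Z=|Z|+N^{-1/2}\Theta$, so that $\sup|Z|\prec\bar Z$. For $q\ge4$, normalized derivatives of $Z^{2q-1}Z'$ are $\prec\Theta^8\bar Z^{2q-8}$, because at least $2q-8$ factors $Z$ remain undifferentiated. If for every $q\geq4$

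$$
EZ^{2q}\prec\rho E|Z|^{2q-1}+\rho^2EZ^{2q-2}+\varepsilon\Theta^8E\bar Z^{2q-8},
$$

with deterministic $\rho$ and $\varepsilon\ge1/N$, then the Hölder and Markov inequalities give

$$
Z\prec\rho+\varepsilon^{1/8}\Theta.\tag{7}
$$

**Lemma 4.** *Suppose $\theta G_{xx}\prec1$ and $\pi\prec\theta$.*

*(a) If all $(Bx)_a$ and their normalized derivatives are $\prec\Theta$, then $(Bx)_a\prec(k\theta)^{-1/2}+N^{-1/8}\Theta$.*

*(b) If all $\Pi_{ab}/\theta$ and their normalized derivatives are $\prec\Theta$, then $\Pi_{aa}/\theta\prec1+N^{-1/8}\Theta$.*

*Proof.* With $\xi=Bx$,

$$
\mathcal L_{ab}(\xi_a^{2q-1}\xi_b)=\xi_a^{2q}-(2q-1)\xi_a^{2q-2}\xi_b^2,
$$

$$
\mathcal L_{ab}(\Pi_{aa}^{2q-1}\Pi_{ab})=\Pi_{aa}^{2q}-\Pi_{aa}^{2q-1}\Pi_{bb}-2(2q-1)\Pi_{aa}^{2q-2}\Pi_{ab}^2.
$$

Average over $b\ne a$, using $|\xi|^2\le G_{xx}$, $\sum_b\Pi_{bb}=k\pi$ and $\sum_b\Pi_{ab}^2\le\Pi_{aa}$. Then apply Lemma 1(a) and (7), recalling that $k\theta\ge1$. ∎

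We also need a crude comparison. For $L\geq1$,

$$
\text{if the entries are }\prec1\text{ at }\kappa=L\lambda,\text{ then they are }\prec L\text{ at }\lambda.\tag{8}
$$

Indeed, $G\preceq LG'$, $\Pi\preceq\Pi'$ and $\theta\le\theta'\le L\theta$. Also $B-B'=(\kappa-\lambda)B'G$ and $\kappa B'B'^\top\preceq\Pi'$, so $|((B-B')x)_a|\le L(\Pi'_{aa}G'_{xx})^{1/2}$.

**Proposition 1.** *Fix $\eta>0$. There is $\tau>0$ such that, whenever $k\theta\ge N^\eta$, the entries are $\prec1$ and $Y_{xv}\prec N^{-\tau}$. Moreover, w.o.p. $\pi+\lambda\asymp\theta$, and $\theta G_{xx}\asymp1$ for unit $x$.*

*Proof.* For $\lambda\ge k^2N$ the entries are at most $3$ and $|Y_{xv}|\le(1+|Mx||Mv|)/\lambda$, so the claims hold. Put $L=N^\tau$. It suffices to pass from $\kappa=L\lambda$ to $\lambda$, since only boundedly many such steps are needed.

By (8) and Lemma 2, $Z=Y_{xv}$ and its normalized derivatives are $\prec\Theta=L^C$. Apply Lemma 3 to $\phi=Z^{2q-1}$ with $\Phi_0=\Phi_1=\Theta^7\bar Z^{2q-8}$. From (5), (7) and $Y'_{xv}\prec L^{-1}$ we obtain

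$$
Y_{xv}\prec L^{-1}+L^2N^{-\eta/2}+L^CN^{-1/8}.
$$

For small $\tau$ this is $\prec L^{-1}$. Taking the trace of $Y$ gives, w.o.p.,

$$
(\pi+\lambda)\Big(\pi-\frac{\nu-1}k\Big)=\frac{\lambda d}k\{1+o(1)\}.
$$

Hence $\pi+\lambda\le2\theta$. For the reverse bound, the case $\lambda\ge1$ is immediate, and $\pi\ge1/2$ when $d\le k/2$. Otherwise the display gives $\pi+\lambda\ge\sqrt{\lambda/3}$, while $\pi\ge(\nu-1)/k$ and $1/k\le N^{-\eta}\theta$.

Thus $\pi+\lambda\asymp\theta$ and $\theta G_{xx}\asymp1$. Lemma 4 with $\Theta=L^C$ now bounds $(Bx)_a$ and $\Pi_{aa}/\theta$. Positivity of $G$ and $\Pi$ bounds the remaining entries. ∎

From here to the end of Appendix A we also impose Assumption 2.

**Proposition 2.** *Whenever $k\theta\ge N^\eta$,*

$$
\Theta_z\prec\psi,\qquad Y_{xz}\prec(k\theta)^{-1/2}+N^{-1/20}\psi.
$$

*Proof.* The claim holds for $\lambda\ge k^2N$ by the bounds above, $|Bz|\le\lambda^{-1/2}$ and $|\hat u_\alpha^\top z|\le\psi$. Assume it at $\kappa=N^{1/10}\lambda$.

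Suppose that $\Theta_z$ and all $Y_{xz}$ are $\prec\Theta$, where $\psi\le\Theta\le1$. Proposition 1 allows us to start with $\Theta=1$. By Lemma 2, normalized derivatives of $Z=Y_{xz}$ are $\prec\Theta\,\Theta_x+\psi^2$. Lemma 3 therefore applies to $v=z$ and $\phi=Z^{2q-1}$, with

$$
\Phi_0=\Theta^7\bar Z^{2q-8},\qquad \Phi_1=\Theta^8\bar Z^{2q-8},\qquad \Gamma\prec N^{1/10}.
$$

Since $\delta\le CN^{-1/2}\Theta$, we can use (5) and (7) with $\varepsilon=N^{-2/5}$. This gives

$$
Y_{xz}\prec(k\theta)^{-1/2}+N^{-1/20}\Theta.
$$

Lemma 4 gives the same bound for $(Bz)_a$. Because $k\theta\ge\nu$ and $|\hat u_\alpha^\top z|\le\psi$, the supposition now holds with $\max(\psi,N^{-1/20}\Theta)$ in place of $\Theta$. After boundedly many repetitions $\Theta=\psi$, and one more gives the claim at $\lambda$. ∎

### A.5 Choice of the penalties

Fix $\eta>0$ sufficiently small and put $L=N^{20\eta}$. Define $\kappa$ by $k(\sqrt\kappa+\kappa)=N^{8\eta}\nu$. The two propositions give

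$$
\theta G'_{xx}\prec N^{-8\eta},\qquad Y'_{xz}\prec N^{-4\eta}\psi\tag{9}
$$

for any $\lambda$ with $k\theta\asymp\nu$.

**Lemma 5.** *There is $\lambda<\kappa$ with $k\theta\asymp\nu$ such that, for unit $x$:*

*(a) the entries are $\prec L$, both $\Theta_z$ and $\theta G_{cz}$ are $\prec L\psi$, and w.o.p. $\theta G_{xx}\ge N^{-\eta}/C$;*

*(b) $E\Omega_x\prec L^2/\theta$, and consequently $E\Gamma\prec L^3$;*

*(c) $E[\lambda(k+\operatorname{tr}G)]\prec N^{-2\eta}/\nu$.*

*Proof.* The consequence in (b) follows from $\kappa/\theta'\le\theta'\le CN^{8\eta}\theta$ and $\Omega_x'\prec\theta'/\kappa$.

*Case 1: $\nu\ge N^\eta$.* Take $\lambda=k^{-4}N^{-2}$. The two propositions give (a) and (c). For (b), apply Lemma 3 with $v=x$, $\phi=1$ and second penalty $2\lambda$. In this paragraph, primes refer to $2\lambda$. We have

$$
Y-Y'=(\pi+\lambda)\lambda GG'-(\pi'-\pi+\lambda)G',\qquad \tilde G-\tilde G'\preceq2\lambda GG'.
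$$

Moreover, $G^2\preceq2GG'$, $\pi-2/k\ge\theta/4$ and $\pi'-\pi+\lambda\prec\lambda/\theta$. Dividing (6) by $\lambda$ gives

$$
\theta E(G^2)_{xx}\prec\theta^{-2}+N^{-1}\theta E(G^2)_{xx}.
$$

The last term can be absorbed, which proves (b).

*Case 2: $\nu<N^\eta$.* Take $\lambda=k^{-2}N^{-15\eta}$, and define $\lambda_1$ by $k(\sqrt{\lambda_1}+\lambda_1)=N^\eta$. Then $1\le\lambda_1/\lambda\le N^{17\eta}$. Proposition 1 at $\lambda_1$, the comparison (8) and $G\succeq G(\lambda_1)$ give (a). Lemma 2(c) gives (b).

For (c), put $g=G_{xx}$, $\tilde g=\tilde G_{xx}$ and $\phi=(1+g/k)^{-3/4}$. Apply Lemma 3 with $v=x$, $\Phi_0=1$ and $\Phi_1=L^C$. Its error is at most one. By (4),

$$
\mathcal D\phi=\frac32\,\frac g{k+g}\,(\tilde g-P_{xx})\,\phi.
$$

W.o.p. $P_{xx}\le G'_{xx}\le k$ and $|Y'_{xx}|\le1$. Thus (6) implies

$$
\frac1kE\Big[\Big(k\pi g-\tilde g+\frac32\,\frac{g\tilde g}{k+g}\Big)\phi\Big]\le C.
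$$

Now $k\pi g\ge\lambda g\operatorname{tr}G\ge\lambda(G^2)_{xx}=g-\tilde g$. Since $0\le\tilde g\le g$, the expression in parentheses is at least $g/2-3k/2$. It follows that $E(g/k)^{1/4}\le C$.

Finally, $\lambda G$ increases with $\lambda$, so $\lambda g\le\lambda_1G_{xx}(\lambda_1)\prec N^\eta/k$. Therefore

$$
E\lambda g\prec(\lambda k)^{1/4}(N^\eta/k)^{3/4}=N^{-3\eta}/k.
$$

Summing over an orthonormal basis gives (c). ∎

### A.6 Proof of Theorem 1

Use the penalties of Section A.5, and put

$$
\Lambda=\lambda(k+\operatorname{tr}G)+G'_{cc}/G_{cc}+G'_{zz}/G_{zz}.
$$

By Lemma 5 and (9), $E\Lambda\prec N^{-2\eta}$. We have $k(\pi+\lambda)=\nu-1+O(\Lambda)$. For $x,v\in\{c,z\}$, each of $(G-\tilde G)_{xv}$, $P_{xv}$ and $\tilde G'_{xv}$ has absolute value at most $\min(1,\Lambda)(G_{xx}G_{vv})^{1/2}$.

*The Student equation.* Put $\sigma=(G_{cc}G_{zz})^{1/2}$, $\varrho=\varrho(G)$ and $Z=\sqrt\nu\,\varrho$. Take $x=c$ and $v=z$. By (4),

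$$
\mathcal D(1/\sigma)=2\varrho+O(\Lambda),\qquad \mathcal D\varrho=-\sigma\{1-\varrho^2+O(\Lambda)\}.
$$

For real $\omega$, let $f(t)=e^{i\omega t}$ and $\phi=f(Z)/(\theta\sigma)$. By Lemmas 2 and 5, $\sup|\phi|\prec L$. Normalized derivatives of $\phi$ are $\prec L^C(1+|\omega|)^7(\Theta_c+\Theta_z)$, because the factor $\sqrt\nu$ in $Z$ always multiplies $\Theta_z$ or $\theta G_{cz}$.

Lemma 3 thus applies with $\Phi_1=L^C(1+|\omega|)^7\psi$, and its error is $\prec L^CN^{-1/2}\psi(1+|\omega|)^7$. Multiply (6) by $k\theta/\sqrt\nu\asymp\sqrt\nu$. By (9), the term containing $Y'_{cz}$ is $\prec N^{-3\eta}$. For small $\eta$ we obtain

$$
\big|E[Zf(Z)-(1-Z^2/\nu)f'(Z)]\big|\le CN^{-\eta}(1+|\omega|)^7.\tag{10}
$$

Let $Z_0$ have density proportional to $(1-t^2/\nu)^{\nu/2-1}$ on $|t|<\sqrt\nu$. Then $Z_0/(1-Z_0^2/\nu)^{1/2}\sim t_\nu$, and the expectation in (10) vanishes for $Z_0$ by integration by parts. Hence $u(\omega)=Ee^{i\omega Z}-Ee^{i\omega Z_0}$ satisfies

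$$
u'+\omega(u+u''/\nu)=e,\qquad |e(\omega)|\le CN^{-\eta}(1+|\omega|)^7.
$$

For $\omega>0$,

$$
\frac d{d\omega}\Big(|u|^2+\frac{|u'|^2}\nu\Big)=\frac2\omega\operatorname{Re}\{\overline{u'}(e-u')\}\le\frac{|e|^2}{2\omega}.
$$

We have $u(0)=0$, $u'(0)=e(0)$ and $|u''|\le2\nu$. Integrating from $1/(\nu N)$ therefore gives $|u(\omega)|\le CN^{-\eta/2}(1+|\omega|)^8$.

*The chi-squared equation.* Put $V=k/G_{zz}$, so that $V\le CN^\eta\nu$ w.o.p. Take $x=v=z$, $t=\omega/\sqrt\nu$ and $\phi=e^{itV}/(\theta G_{zz})$. By (4), $\mathcal D(1/G_{zz})=2+O(\Lambda)$. Normalized derivatives of $V/\sqrt\nu$ are $\prec L^C\sqrt\nu\,\Theta_z^2\prec L^C\Theta_z$, so Lemma 3 has the same error as before. Multiplying (6) by $k\theta$ gives

$$
\big|E[\{\nu-(1-2it)V\}e^{itV}]\big|\le C\sqrt\nu\,N^{-\eta/2}(1+|\omega|)^7.
$$

This is a first order equation for $Ee^{itV}$. Its integrating factor $(1-2it)^{\nu/2}$ has modulus increasing in $|t|$. Hence

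$$
|Ee^{itV}-(1-2it)^{-\nu/2}|\le CN^{-\eta/2}(1+|\omega|)^8.
$$

*Distribution functions.* Both $Z_0$ and $\chi^2_\nu/\sqrt\nu$ give mass at most $C\sqrt s$ to any interval of length $s$, uniformly in $\nu\geq1$. For such a reference law, Esseen's smoothing inequality (Petrov, 1995, Chapter 5) bounds the Kolmogorov distance by

$$
C\int_0^{K}\frac{|\varphi(\omega)-\varphi_0(\omega)|}\omega\,d\omega+CK^{-1/2},
$$

where $\varphi,\varphi_0$ are the characteristic functions and $K>0$ is arbitrary. Near zero, use $|\varphi-\varphi_0|\le N^C\omega$. With $K=N^{\eta/20}$, the distances for $Z$ and $V/\sqrt\nu$ are at most $CN^{-\eta/40}$.

*Removing the penalty.* By Lemma 5(c), $\lambda\operatorname{tr}G\le N^{-3\eta/2}/\nu$ except with probability $\prec N^{-\eta/2}$. On this event $\lambda\|G\|<1/2$, so $M$ has full column rank and

$$
G\preceq H\preceq(1+2\lambda\operatorname{tr}G)\,G.
$$

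Outside a further negligible event, both $|\sqrt\nu\,\varrho(H)-Z|$ and $|W-V|$ are then at most $CN^{-\eta/2}$. The bound on interval masses and (1) give all the claims with error $CN^{-\eta/40}=C\Delta^{\eta/40}$. ∎

## Appendix B: Proof of Theorem 2

Form $d=p+1$ groups, half of size $n_0$ and half of size $2n_0$. Let the columns of $U$ be the normalized group indicators. Let $\epsilon_j=1$ for small groups and $\epsilon_j=-1$ for large ones, and put

$$
z=d^{-1/2}(1,\dots,1)^\top,\qquad c=d^{-1/2}(\epsilon_1,\dots,\epsilon_d)^\top.
$$

Take $y=Uz$, and let $X$ be an orthonormal basis of $\{Ux:x\perp z\}$ with first column $Uc$. These data have the stated values of $h$ and $\|r\|_\infty$.

Put $N=n_0\zeta$ and $\pi_0=\nu/k$. The hypothesis $\Delta_1\to\infty$ says that

$$
\psi=o\{d/(kN^2)\}.\tag{11}
$$

In particular $\nu\gg N^4$. The columns of $M$ are independent and equal $\xi_j=N_j^{-1/2}\sum_{\alpha\in j}s_\alpha$, where $N_j\in\{N,2N\}$ counts the atoms of group $j$.

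In this appendix $\Pi$ is the projection onto the orthogonal complement of the columns of $M$. Define $\Pi^{(j)}$ and $\Pi^{(jj')}$ likewise after deleting the indicated columns. Apply Proposition 1 with $\mu_\alpha=|u_\alpha|^2$ and $\lambda=k^{-4}N^{-2}$, both to $M$ and to $M$ with one column deleted. It shows that w.o.p. $M$ has full column rank, and that

$$
\pi_0H_{xx}=1+o(1)\ \text{ w.o.p. for unit }x,\qquad \Pi^{(j)}_{aa}\prec\pi_0.
$$

We discard the exceptional events.

*Off-diagonal terms.* Inverting a $2\times2$ block gives $|H_{jj'}|\le H_{jj}H_{j'j'}|\xi_j^\top\Pi^{(jj')}\xi_{j'}|$. Since each column has covariance $I/k$, the mean square of $\pi_0H_{jj'}$ is $O(1/\nu)$. The law of $M$ is invariant under sign changes of its columns, so terms from distinct unordered pairs are uncorrelated. Hence

$$
\pi_0H_{cz}=\frac1d\sum_j\epsilon_j\pi_0H_{jj}+O_P(\psi).
$$

*Diagonal terms.* Define

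$$
K_j=\frac1{\pi_0H_{jj}}=\frac{\xi_j^\top\Pi^{(j)}\xi_j}{\pi_0},\qquad A_j=\frac1{\pi_0N_j}\sum_{\alpha\in j}s_\alpha^\top\Pi^{(j)}s_\alpha.
$$

Independence of the signs gives $E(K_j-A_j)^2\le C/\nu$. Let $V$ be the mean squared deviation of the numbers $\Pi_{aa}/\pi_0$ from their block means, and define $V_j$ in the same way from $\Pi^{(j)}$. Then $V_j\le p/\nu$ and $V_j\prec1$. Also $V_j-V\prec1/\nu$, because $\Pi^{(j)}-\Pi$ is a projection of rank one.

Let $E_j$ denote expectation over the atoms of group $j$. Under $E_j$, the variable $A_j$ has mean $1$ and variance $V_j/N_j$. By Rosenthal's inequality, its third absolute central moment is $\prec V_jN^{-3/2}$. Let $\chi$ be a smooth compactly supported function equal to $1/t$ on $[1/2,2]$. Taylor expansion gives, w.o.p.,

$$
E_j\chi(A_j)=1+\{1+o(1)\}V_j/N_j.
$$

Next put $R_j=\chi(A_j)-E_j\chi(A_j)$, so that $ER_j^2\le Cp/\nu$. Replacing $\Pi^{(j)}$ by $\Pi^{(jj')}$ changes $R_j$ by $O(1/\nu)$ in $L^1$ and makes it independent of group $j'$. Since $R_{j'}$ is bounded and $E_{j'}R_{j'}=0$, we get $|ER_jR_{j'}|\le C/\nu$ for $j\ne j'$. Thus $d^{-1}\sum\epsilon_jR_j=O_P(\psi)$. As $\pi_0H_{jj}=\chi(K_j)$ w.o.p., we conclude that

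$$
\pi_0H_{cz}=\{1+o_P(1)\}\frac V{4N}+O_P(\psi).\tag{12}
$$

The same covariance argument applies to $A_j-1\prec1$. It gives $d^{-1}\sum_jA_j=1+O_P(N^{1/2}\psi)=1+o_P(1/N)$.

*A lower bound for $V$.* We have $\Pi=\Pi^{(j)}-\Pi^{(j)}\xi_j\xi_j^\top\Pi^{(j)}/(\pi_0K_j)$. By Cauchy–Schwarz, $\sum_{\alpha\in j}(s_\alpha^\top\Pi^{(j)}\xi_j)^2\ge(\pi_0K_j)^2$. Therefore

$$
\frac1{\pi_0N_j}\sum_{\alpha\in j}s_\alpha^\top\Pi s_\alpha\le A_j-\frac{K_j}{N_j}.
$$

Let $\ell_a=\sum_\alpha|u_\alpha|^2|s_{\alpha a}|$ be the load of row $a$. Sum the last inequality over $j$ and use $\operatorname{tr}\Pi=\nu-1$. With probability tending to one,

$$
\frac1k\sum_a\Big(\ell_a-\frac dk\Big)\frac{\Pi_{aa}}{\pi_0}\le-\frac d{5kN}.
$$

The loads average exactly $d/k$ within each block, and $\operatorname{var}\ell_a\le d/(kN)$. Cauchy–Schwarz therefore gives $1/V=O_P(kN/d)$.

By (11) and (12), $\sqrt\nu\,\pi_0H_{cz}\to\infty$ in probability. Since $\pi_0H_{cc}$ and $\pi_0H_{zz}$ tend to one, (1) gives $|T|\to\infty$. ∎

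## Appendix C: Partial Sketching Proofs

*Proof of Theorem 3.* Let $U$ be an orthonormal basis for the columns of $X$, and put $H=(U^\top S^\top SU)^{-1}$. Let $z=U^\top y/|U^\top y|$, and let $c$ be the unit vector with $Uc$ a positive multiple of $X(X^\top X)^{-1}\mathbf m$. The null hypothesis says that $c\perp z$. Substitution gives

$$
T_p=\frac{\sqrt{\nu+1}\,\varrho(H)}{\sqrt{1-\varrho(H)^2}}.
$$

By (1), $-T_p$ is a complete sketch statistic for the regression of $Uz$ on a basis of $\{Ux:x\perp z\}$. That regression has $p-1$ covariates, leverages at most $h$ and unit residual $X\boldsymbol\beta_F/|X\boldsymbol\beta_F|$. Apply Theorem 1. ∎
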